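# EXISTENCE OF THE FUNCTIONAL CENTRAL SUBSPACE: A FISHER INFORMATION DICHOTOMY AND A PHASE TRANSITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional sufficient dimension reduction targets the central subspace, the intersection of all sufficient subspaces. In this article, we study when this intersection is itself sufficient. We first show that, under the usual Hilbert space definition, it never is, unless the response is independent of the predictor. We then close subspaces in the variance norm, and obtain a sharp dichotomy for predictors with i.i.d. log-concave Karhunen–Loève scores. If their Fisher information is infinite, no dependent response has a central subspace. If it is finite, every response has one, and it is the closed range of an explicit, consistently estimable average derivative operator. No smoothness, finite dimension or linearity condition is needed. Finally, we show that log-concavity cannot be dropped. For scores from a two-component normal mixture, we construct a response that depends on the predictor, yet is independent of everything its average derivative finds.

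*MSC2020 subject classifications.* 62B05, 62R10, 60G30.

*Key words and phrases.* Functional central subspace, average derivative, exhaustiveness, Fisher information, log-concavity, broadcasting on trees.

## 1. Introduction.

Sufficient dimension reduction (SDR) replaces a predictor $X$ by linear statistics that retain all of its information about a response $Y$. A subspace $\mathcal S$ is sufficient if $Y\perp\!\!\!\perp X\mid P_{\mathcal S}X$. When the intersection of all sufficient subspaces is sufficient, it is called the central subspace. For a random vector, mild support conditions guarantee this (Cook (1996), Yin, Li and Cook (2008)). The same definition is now used for random functions (Lee and Li (2022), Yang and Xu (2022), Chen et al. (2023)). Lee and Li (2022) allowed the subspace to be infinite-dimensional, and stated an existence theorem. They proposed to recover it from the average Fréchet derivative, without the linearity and constant variance conditions of inverse regression.

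In this article, we ask whether that target exists, and whether an average derivative finds it. We obtain three answers.

(i) As usually defined, the functional central subspace exists for no dependent pair $(X,Y)$, whatever the law of $X$ (Theorem 1).

(ii) Once subspaces are closed in the variance norm, existence becomes a property of the law of $X$. For i.i.d. log-concave Karhunen–Loève (KL) scores, either every response has a central subspace or no dependent response has one, according as the Fisher information is finite or infinite (Corollary 1). In the finite case, a weak average derivative recovers the subspace exactly (Theorem 4).

(iii) A positive analytic density with finite Fisher information is not enough. Both existence and the exhaustiveness of the average derivative can fail completely (Theorem 5 and Corollary 3).

Three lines of earlier work bear on these results.

First, the variance norm formulation is due to Hsing and Ren (2009), who treated finitely many indices under the linearity condition. For a Gaussian process, existence in this formulation follows from the classical Wiener chaos decomposition (Janson (1997)), which has no counterpart for general scores. A smallest sufficient $\sigma$-field exists very generally (Lee, Li and Chiaromonte (2013)), but linear statistics need not generate it.

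Second, our operator is an infinite-dimensional version of the Fourier matrix of Zhu and Zeng (2006), which builds on Härdle and Stoker (1989). The main difficulty is to prove that its range is sufficient. For functionals that are smooth on the whole space, one can integrate along lines (Lee and Li (2022), Kundu and Wycoff (2025)). For uniformly log-concave vectors, one can use conditional Poincaré inequalities (Zahm et al. (2022)), but their constants can be unbounded under exponential tails (Parente, Wallin and Wohlmuth (2020)). We handle measurable functionals, and all log-concave score densities with finite information.

Third, Shepp (1965) discovered the role of Fisher information for translates of a product measure, and Port and Stone (1974) studied its role in equivariant estimation. Our counterexample draws on broadcasting on trees (Kesten and Stigum (1966), Janson and Mossel (2004), Gu and Polyanskiy (2023)), including the large-degree normal approximation used by Sly (2011). The bistable recursion behind it is familiar from random linear estimation (Tanaka (2002)).

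Section 2 gives the two formulations and the nonexistence results. Section 3 establishes existence and exhaustiveness. Section 4 presents the counterexample, Section 5 the estimator, and Section 6 a discussion. All proofs are in the Appendix.

## 2. Functional central subspaces.

In this section, we first examine the usual definition. We then turn to the variance norm.

### 2.1. *The ambient formulation.*

Let $X$ and $Y$ be random elements of real separable Hilbert spaces $\Omega_X$ and $\Omega_Y$, with $\dim\Omega_X=\infty$. All $\sigma$-fields are completed.

DEFINITION 1. Let $\mathcal K$ be a separable Hilbert space. Let $a\mapsto Z(a)$ be a linear map from $\mathcal K$ to random variables, continuous in probability, whose values generate $\sigma(X)$. For a closed subspace $\mathcal S$, put $\mathcal F_{\mathcal S}=\sigma\{Z(a):a\in\mathcal S\}$. We call $\mathcal S$ *sufficient* if $Y\perp\!\!\!\perp X\mid\mathcal F_{\mathcal S}$. The *central subspace exists* if the intersection of all sufficient subspaces is sufficient.

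The central mean subspace of $Y$ is the central subspace of the response $E(Y|X)$, so it needs no separate treatment. The *ambient* formulation takes $\mathcal K=\Omega_X$ and $Z(a)=\langle a,X\rangle$. Then $\mathcal F_{\mathcal S}=\sigma(P_{\mathcal S}X)$, as in Definitions 1 and 2 of Lee and Li (2022).

THEOREM 1. *For every random element $X$ of $\Omega_X$, there is a closed subspace $\mathcal S$ such that*
$$\sigma(P_{\mathcal S}X)=\sigma(P_{\mathcal S^\perp}X)=\sigma(X).$$
*Such projections are comeager in the strong operator topology. Consequently, the ambient central subspace exists if and only if $Y\perp\!\!\!\perp X$.*

Thus no hypothesis can yield the conclusion of Lee and Li ((2022), Theorem 1) in a nontrivial regression. When $X$ has full support, the pair $(\mathcal S,\mathcal S^\perp)$ even satisfies their M-set condition. A simple example shows the mechanism.

EXAMPLE 1. Let $X$ have continuous paths, and let $\Omega_X=L_2[0,1]$. Take $v=1_{[0,t]}$ with $0<t<1$. The jump of $P_{v^\perp}X$ at $t$ reveals the deleted coordinate $\langle v,X\rangle$. Hence $v^\perp$ is sufficient for every response, and these hyperplanes intersect in $\{0\}$.

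### 2.2. *The intrinsic formulation.*

From now on, $EX=0$, $E\|X\|^2<\infty$, and
$$X=\sum_{j\ge1}\lambda_j^{1/2}\xi_j\phi_j,\qquad\lambda_j>0,$$
is the KL expansion, with uncorrelated scores $\xi_j$ of unit variance. The *intrinsic* formulation takes $\mathcal K=\ell^2$ and $Z(a)=\xi(a)=\sum_ja_j\xi_j$. Its subspaces correspond to the $L_2$-closed spaces of linear statistics of $X$. We use this formulation hereafter, and denote the central subspace, when it exists, by $\mathcal S_{Y|X}$. We write $|\cdot|$ for the $\ell^2$ norm and $\|\cdot\|_2$ for the $L_2$ norm.

The Fisher information of a law on $\mathbb R$ is $\int p'^2/p$ if it has an absolutely continuous density $p$, and is infinite otherwise.

THEOREM 2. *Suppose the scores are i.i.d. with infinite Fisher information. Then $\mathcal F_{\mathcal S}=\mathcal F_{\mathcal S^\perp}=\sigma(X)$ for a comeager set of closed subspaces $\mathcal S\subseteq\ell^2$. Hence $\mathcal S_{Y|X}$ exists if and only if $Y\perp\!\!\!\perp X$.*

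## 3. Existence through weak average derivatives.

In this section, we first characterize $\mathcal F_{\mathcal S}$-measurability by weak derivatives. We then construct the central subspace.

### 3.1. *Weak derivatives of regression functionals.*

We work under either of two conditions. The second permits dependent scores.

ASSUMPTION 1. The scores are independent, and have log-concave densities $p_j$ with Fisher information at most $K<\infty$.

ASSUMPTION 2. For some $0<\alpha\le K<\infty$ and every $d$, $(\xi_1,\ldots,\xi_d)$ has density $e^{-U_d}$, where $U_d\in C^2$ and $\alpha I\preceq\nabla^2U_d\preceq KI$.

Put $\rho_j=-(p_j'/p_j)(\xi_j)$ in the first case, and $\rho_j=\lim_d\partial_jU_d(\xi_1,\ldots,\xi_d)$ in the second. Let $\rho(v)=\sum_jv_j\rho_j$. As we check in the Appendix,
$$E\rho(v)^2\le K|v|^2,\qquad E(\partial_v\varphi)=E\{\varphi\rho(v)\}.\tag{1}$$
Here $\varphi=\chi\{\xi(a_1),\ldots,\xi(a_k)\}$, with $\chi$ bounded and $C^1$ with bounded gradient, and $\partial_v\varphi=\sum_l\langle a_l,v\rangle\partial_l\chi$.

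For a bounded $\sigma(X)$-measurable $f$ and $\omega\in\ell^2$, define a complex vector $D_f(\omega)$ by
$$\langle D_f(\omega),v\rangle=E\big[fe^{i\xi(\omega)}\{\rho(v)-i\langle\omega,v\rangle\}\big],\qquad v\in\ell^2.\tag{2}$$
Let $\mathcal N_f$ be the closed subspace of those $v$ for which (2) vanishes for all $\omega$.

These definitions need no differentiability. If it happens that $D_f(\omega)=E\{e^{i\xi(\omega)}\nabla f\}$ for all $\omega$, where $\nabla f$ is a square-integrable $\ell^2$-valued function of $X$, we call $\nabla f$ the *weak gradient*. In that case, uniqueness of Fourier transforms gives $\mathcal N_f=\{v:\langle\nabla f,v\rangle=0\text{ a.s.}\}$.

THEOREM 3. *Suppose Assumption 1 or 2 holds, and $\mathcal S\subseteq\ell^2$ is a closed subspace. A bounded, real, $\sigma(X)$-measurable $f$ is $\mathcal F_{\mathcal S}$-measurable if and only if $\mathcal S^\perp\subseteq\mathcal N_f$.*

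The "only if" part uses only (1), so it holds for any independent scores with bounded Fisher information. The converse is the substantive part.

### 3.2. *Existence and exhaustiveness.*

Let $f_\tau=E(e^{i\langle\tau,Y\rangle}|X)$ and $D(\omega,\tau)=D_{f_\tau}(\omega)$. Give $\omega$ independent $N(0,\lambda_j)$ coordinates, and let $\tau$ be an independent centered Gaussian element with full support in $\Omega_Y$. Define the *weak average derivative* as the positive operator $M$ on $\ell^2$ with
$$\langle v,Mv\rangle=E_{\omega,\tau}|\langle D(\omega,\tau),v\rangle|^2.$$
It is trace class, since $|D(\omega,\tau)|\le K^{1/2}+|\omega|$. Integrating out $\omega$ and $\tau$ gives
$$M_{jk}=E\Big[\kappa_Y(Y,Y')e^{-\|X-X'\|^2/2}\big\{(\rho_j+\lambda_j\Delta_j)(\rho_k'-\lambda_k\Delta_k)+\lambda_j1_{j=k}\big\}\Big].\tag{3}$$
Here primes mark an independent copy, $\Delta_j=\xi_j-\xi_j'$, and $\kappa_Y(y,y')=E_\tau e^{i\langle\tau,y-y'\rangle}$.

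THEOREM 4. *Suppose Assumption 1 or 2 holds. Then, for every response $Y$, the central subspace exists, and $\mathcal S_{Y|X}=\overline{\operatorname{ran}}(M)$.*

Theorems 2 and 4 together give the dichotomy.

COROLLARY 1. *Suppose the scores are i.i.d. and log-concave.*

(a) *If their Fisher information is finite, every response has a central subspace.*

(b) *If it is infinite, no response that depends on $X$ has one.*

EXAMPLE 2. Laplace, logistic and Gumbel scores fall under (a). Exponential, triangular and uniform scores fall under (b); the last is a standard simulation design (Hall and Horowitz (2007)). Gamma scores fall under (a) exactly when the shape parameter exceeds 2.

For smooth regressions, log-concavity is unnecessary. Let $\{g_k\}$ be a countable family of bounded functions that determines laws on $\Omega_Y$. Call the regression *smooth* if each $m_k=E\{g_k(Y)|X=\cdot\}$ is bounded and continuously Fréchet differentiable on $\Omega_X$, with bounded gradient $\dot m_k$, and $A=\sum_kE\{\dot m_k(X)\otimes\dot m_k(X)\}$ converges. When $\{g_k\}$ is an orthonormal basis of a reproducing kernel Hilbert space, $A$ is the average Fréchet derivative of Lee and Li (2022).

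COROLLARY 2. *Suppose the scores are i.i.d., $X$ has convex support, $Y$ depends on $X$, and the regression is smooth. Then $\mathcal S_{Y|X}$ exists if and only if the Fisher information is finite. It then corresponds to the $L_2$ closure of $\{\langle b,X\rangle:b\in\operatorname{ran}(A)\}$.*

## 4. A phase transition beyond log-concavity.

In this section, we give a one-dimensional criterion for nonexistence, and apply it to normal mixtures. Let $G\sim N(0,1)$ be independent of $\xi_1$, and let $J(s)$ be the Fisher information of $\sqrt s\,\xi_1+G$.

ASSUMPTION 3. The scores are i.i.d. with a positive density $p$ of finite Fisher information. With $\varrho=-p'/p$, we have $\|p(\xi_1-t)/p(\xi_1)-1-t\varrho(\xi_1)\|_2=o(t)$ as $t\to0$.

THEOREM 5. *Suppose Assumption 3 holds, and $J(s_1)<J(s_2)$ for some $0<s_1<s_2$. Then there are a binary response $Y$ that depends on $X$, and sufficient subspaces $\mathcal S_1\supseteq\mathcal S_2\supseteq\cdots$ of finite codimension, such that $Y$ is independent of $\mathcal F_{\cap_k\mathcal S_k}$. In particular, $\mathcal S_{Y|X}$ does not exist, and $Y$ is independent of $\mathcal F_{\overline{\operatorname{ran}}(M)}$.*

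COROLLARY 3. *Let the scores be i.i.d. from $\frac12N(-a,1)+\frac12N(a,1)$, rescaled to unit variance.*

(a) *If $0\le a\le1$, every response has a central subspace.*

(b) *If $a\ge6$, the conclusion of Theorem 5 holds.*

(c) *For almost every $a\ge6$, the response in (b) can be chosen so that $\pi=P(Y=1|X)$ has a weak gradient. The operator $E(\nabla\pi\otimes\nabla\pi)$ is nonzero and trace class, and $Y$ is independent of the whole family of predictors in its range.*

Every finite set of these scores has a positive analytic density. The failure therefore cannot occur in any finite KL truncation.

## 5. Sample estimation.

In this section, we estimate $M$ from $n$ i.i.d. fully observed pairs, with the KL basis and the score densities unknown.

Put $d=\lceil\log n\rceil$, and let $E_n$ denote the sample mean. Let $(\hat\lambda_j,\hat\phi_j)$ be the eigenpairs of $E_n(X\otimes X)$, and let $\hat\xi_j=\hat\lambda_j^{-1/2}\langle X,\hat\phi_j\rangle$. Let $\mathcal G$ be the reproducing kernel Hilbert space of $e^{-(x-x')^2/2}$ on $\mathbb R$. Following the penalty method of Cox (1985), set
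$$\hat u_j=\arg\min_{u\in\mathcal G}\big[E_n\{u(\hat\xi_j)^2-2u'(\hat\xi_j)\}+\|u\|_{\mathcal G}^2/d\big],\qquad\hat\rho_j=\hat u_j(\hat\xi_j)-E_n\hat u_j(\hat\xi_j).$$
For $j,k\le d$, define $\hat M_{jk}$ by inserting these estimates in (3) and averaging over all $n^2$ pairs. Set the other entries to zero. An eigenvector $\hat a$ of $\hat M$ gives the predictor $\sum_j\hat a_j\hat\xi_j$. The signs of the $\hat\phi_j$ do not affect these predictors, so we take $\langle\hat\phi_j,\phi_j\rangle\ge0$.

THEOREM 6. *Suppose Assumption 1 holds, and $\lambda_j-\lambda_{j+1}\ge c_0j^{-\gamma}$ for some $c_0,\gamma>0$. Then, for every response, $\|\hat M-M\|_{\rm HS}\to0$ in probability. Whenever the $q$th eigenvalue of $M$ exceeds the next one, the span of the first $q$ estimated predictors converges in probability, as a subspace of $L_2(P_X)$, to its population counterpart.*

If $q=\dim\mathcal S_{Y|X}<\infty$, the limit is $\mathcal S_{Y|X}$. If the dimension is infinite, the limits increase to $\mathcal S_{Y|X}$ as $q\to\infty$.

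## 6. Discussion.

We close with three remarks on scope.

(a) Theorems 1 and 2 concern the definition by intersection. They do not affect results that posit finitely many identifiable indices. They do show that such an index space need not lie inside every sufficient subspace.

(b) Sufficiency depends on the law of $X$ only through its null sets. Existence for every response therefore passes to any equivalent law under which the linear statistics have comparable second moments.

(c) The characterization is exact for i.i.d. log-concave scores, and for smooth regressions as in Corollary 2. We do not determine the exact boundary for arbitrary responses outside the log-concave class, including the mixtures with $1<a<6$. General dependent log-concave scores also remain open, and Theorem 6 gives no rate.

## APPENDIX: PROOFS

### A.1. *Proofs for Section 2.*

LEMMA 1. *In the setting of Definition 1, let $\mathcal B_l$, $l\ge1$, be mutually orthogonal finite-dimensional subspaces, and let $u_l\in\mathcal B_l$ be unit vectors. Suppose $Z(u_l)-T_l\to0$ in probability, where $T_l$ is $\mathcal F_{\mathcal B_l\ominus u_l}$-measurable. Then $\mathcal F_{\mathcal S}=\mathcal F_{\mathcal S^\perp}=\sigma(X)$ for a comeager set of projections $P_{\mathcal S}$.*

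PROOF. Let $\{e_j\}$ be an orthonormal basis. The orthogonal projections are complete under the metric $\sum_j2^{-j}\|(P-P')e_j\|$, which induces the strong topology. Fix $e\in\mathcal K$ and $\epsilon>0$. Let $\mathcal U(e,\epsilon)$ be the set of $P$ such that $E\min\{1,|Z(e)-T|\}<\epsilon$ for some $\mathcal F_{\operatorname{ran}P}$-measurable $T$. We may take $T$ to be a continuous function of finitely many $Z(Pe_j)$, so this set is open.

For density, fix $P_0$ and vectors $x_1=e,x_2,\ldots,x_k$. Put $\mathcal E=\operatorname{Span}\{P_0x_1,\ldots,P_0x_k\}$ and $b=e-P_0e$. For $\delta>0$, let
$$\mathcal S_l=\mathcal E+(\mathcal B_l\ominus u_l)+\operatorname{Span}\{u_l+\delta b\}.$$
The $\mathcal F_{\mathcal S_l}$-measurable variable $Z(P_0e)+\delta^{-1}\{Z(u_l+\delta b)-T_l\}$ tends to $Z(e)$ in probability. Hence $P_{\mathcal S_l}\in\mathcal U(e,\epsilon)$ for large $l$. Since $P_{\mathcal B_l}\to0$ strongly and $b\perp\mathcal E$, the three summands of $\mathcal S_l$ are asymptotically orthogonal. As $x_i-P_0x_i\perp\mathcal E$, it follows that
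$$\limsup_l\|P_{\mathcal S_l}x_i-P_0x_i\|\le\delta\|b\|\|x_i\|.$$
This proves density, because $\delta$ is arbitrary.

By Baire's theorem, $\bigcap_{j,k}\mathcal U(e_j,1/k)$ is a dense $G_\delta$ set, on which $\mathcal F_{\operatorname{ran}P}=\sigma(X)$. Intersect it with its image under the homeomorphism $P\mapsto I-P$. □

PROOF OF THEOREM 1. Apply Lemma 1 with $\{u_l\}$ orthonormal, $\mathcal B_l=\operatorname{Span}\{u_l\}$ and $T_l=0$. Both $\mathcal S$ and $\mathcal S^\perp$ are then sufficient, so the intersection of all sufficient subspaces is $\{0\}$. This is sufficient exactly when $Y\perp\!\!\!\perp X$. □

PROOF OF THEOREM 2. By Huber ((1964), Theorem 3), the Fisher information is the supremum of $\{E\psi'(\xi_1)\}^2/E\psi(\xi_1)^2$ over compactly supported $C^1$ functions. So for each $l$, there is $\psi\in C_c^\infty$ with $E\psi'(\xi_1)=1$ and $E\psi(\xi_1)^2\le1/l$.

Take a block of $N$ scores, with mean $\bar\xi$. Let $\mathcal B_l$ be its coordinate subspace, and choose $u_l$ with $\xi(u_l)=\sqrt N\bar\xi$. The variable
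$$T_l=-N^{-1/2}\sum_j\{\psi(\xi_j-\bar\xi)-E\psi(\xi_1)\}$$
is $\mathcal F_{\mathcal B_l\ominus u_l}$-measurable. By Taylor's formula,
$$T_l-\sqrt N\bar\xi=-N^{-1/2}\sum_j\{\psi(\xi_j)-E\psi(\xi_1)\}+\sqrt N\bar\xi\Big\{N^{-1}\sum_j\psi'(\xi_j)-1\Big\}+O(\sqrt N\bar\xi^2).$$
Thus $E|T_l-\xi(u_l)|\le l^{-1/2}+C_\psi N^{-1/2}$. Choose long disjoint blocks and apply Lemma 1. □

### A.2. *Proofs for Section 3.*

Write $E_d$, $\operatorname{var}_d$ and $\operatorname{cov}_d$ for moments given $\xi^d=(\xi_1,\ldots,\xi_d)$. Regard $\mathbb R^d$ as a subspace of $\ell^2$. For a function on $\mathbb R^d$, the derivative $\partial_v$ uses the first $d$ coordinates of $v$. If $p$ is the density of $\xi^d$, then
$$E_d\rho(v)=-\partial_vp/p,\qquad\operatorname{var}_d\rho(v)\le K|v|^2.\tag{4}$$

Under Assumption 1, independence gives both (4) and the bound in (1). Under Assumption 2, take $v\in\mathbb R^N$ with $N\ge d$, and differentiate $e^{-U_d}=\int e^{-U_N}dz_{d+1}\cdots dz_N$ twice along $v$. This gives
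$$\partial_vU_d=E_d\partial_vU_N,\qquad\operatorname{var}_d(\partial_vU_N)=E_d\partial_v^2U_N-\partial_v^2U_d\le K|v|^2.$$
Also, $E(\partial_vU_N)^2=E\partial_v^2U_N\le K|v|^2$. So $\partial_vU_N$ is an $L_2$-bounded martingale in $N$, and its limit $\rho(v)$ has the required properties. In both cases, the identity in (1) is ordinary integration by parts when $v$ and the $a_l$ are finitely supported. All these relations extend by continuity.

We use the inequality of Brascamp and Lieb ((1976), Theorem 4.1) in the following form.

**(BL)** Let $\nu\propto Le^{-\Phi}$ be a probability on $\mathbb R^N$, with $L$ log-concave and $\Phi$ convex and $C^2$. Let $F$ be bounded and $C^1$ with bounded gradient. Suppose that, $\nu$-a.e., $\langle\nabla F,h\rangle^2\le Q\,\langle h,\nabla^2\Phi\,h\rangle$ for all $h$, where $Q\ge0$ is a function. Then $\operatorname{var}_\nu F\le E_\nu Q$.

To obtain this form from the smooth, strictly convex case, add $\delta|z|^2$ to $\Phi$ and convolve $L$ with a Gaussian. Then remove the convolution, and let $\delta\downarrow0$.

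A log-concave density may have no curvature. The next lemma creates curvature by adding noise.

LEMMA 2. *There are a symmetric variable $\eta$ with finite variance and a universal constant $C_0$ with the following property. If $\xi$ is log-concave, has mean 0 and variance 1, and is independent of $\eta$, then $\xi+\eta$ has density $e^{-W}$, where $W\in C^2$, $W''>0$ and $E\{1/W''(\xi+\eta)\}\le C_0$.*

PROOF. Give $\eta$ a density proportional to $e^{-V}$, where $V(z)=(1+\epsilon^2z^2)^{1/2}$. Then
$$|V'|\le\epsilon,\qquad V''=\epsilon^2V^{-3}\le\epsilon^2,\qquad|(\log V'')'|\le3\epsilon.$$
Let $E_y$ denote expectation given $\xi+\eta=y$. The conditional law of $\xi$ has density at most $e^{\epsilon(|x|+1)}$ relative to its unconditional law. Standardized log-concave laws have uniformly exponential tails. So for all small $\epsilon$ and all $y$, both $E_y|\xi|$ and $E_y(\xi^2e^{6\epsilon|\xi|})$ are at most a universal $C_1$.

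Since $|V'(y-x)-V'(y)|\le V''(y)|x|e^{3\epsilon|x|}$, Jensen's inequality gives
$$W''(y)=E_yV''(y-\xi)-\operatorname{var}_yV'(y-\xi)\ge V''(y)\{e^{-3\epsilon C_1}-C_1\epsilon^2\}.$$
Fix a universal $\epsilon$ for which the last factor is at least $1/2$. Then $E(1/W'')\le2\epsilon^{-2}EV(\xi+\eta)^3$, which is universally bounded. □

LEMMA 3. *Suppose Assumption 1 or 2 holds, and let $\mathcal O$ be the interior of the support of $\xi^d$. Let $F$ be bounded and $C^1$ on $\mathbb R^d$ with bounded gradient. Let $r:\mathbb R^d\to\ell^2$ be bounded and measurable, with $\nabla F+r\in\mathcal S$ on $\mathcal O$. Under Assumption 1, suppose also that $r_j=0$ for $j\le d$. Then*
$$E\operatorname{var}\{F(\xi^d)\mid\mathcal F_{\mathcal S}\}\le C\,E|r(\xi^d)|^2,$$
*where $C=C_0$ under Assumption 1, and $C=1/\alpha$ under Assumption 2.*

PROOF. Under Assumption 1, let $\mathcal J=\{j:j>d\}$. Put $Z_j=\xi_j$ for $j\le d$ and $Z_j=\xi_j+\eta_j$ for $j>d$, where the $\eta_j$ are i.i.d. copies of $\eta$, independent of $X$. Let $W_j$ be given by Lemma 2. Under Assumption 2, let $\mathcal J$ contain all indices, and put $Z_j=\xi_j$ and $W_j(z)=\alpha z^2/2$. In either case, for $N>d$, the density of $Z^N=(Z_1,\ldots,Z_N)$ is a log-concave function times $\exp\{-\sum W_j(z_j)\}$. Here and below, such sums run over $j\in\mathcal J$ with $j\le N$.

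Let $\Pi$ project onto a finite-dimensional subspace of $\mathcal S$ containing $P_{\mathcal S}e_1,\ldots,P_{\mathcal S}e_d$, where $\{e_j\}$ is the standard basis. Put $s=\nabla F+r$ and $\tilde r=r-(s-\Pi s)$, so that $\nabla F=\Pi s-\tilde r$. On $\mathcal O$, for $j\le d$,
$$\langle s-\Pi s,e_j\rangle=\langle s-\Pi s,P_{\mathcal S}e_j\rangle=0.$$
Hence $\tilde r_j=0$ for $j\notin\mathcal J$.

Observe $O_N=\Pi Z^N+\sigma G$, where $G$ is an independent standard Gaussian vector in $\operatorname{ran}\Pi$. Given $O_N=y$, the law of $Z^N$ has the form in (BL), with
$$\Phi(z)=\sum W_j(z_j)+|\Pi z-y|^2/(2\sigma^2).$$
For $h\in\mathbb R^N$, we have $\langle\nabla F,h\rangle=\langle s,\Pi h\rangle-\sum\tilde r_jh_j$. By the Cauchy–Schwarz inequality, (BL) applies with $Q=\sigma^2|s|^2+\sum\tilde r_j^2/W_j''(z_j)$. Under Assumption 1, $\tilde r(\xi^d)$ is independent of $Z_j$ for $j\in\mathcal J$. Averaging over $y$ therefore gives, in both cases,
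$$E\operatorname{var}(F\mid O_N)\le\sigma^2E|s|^2+C\,E|\tilde r|^2.\tag{5}$$

As $N\to\infty$, $\Pi Z^N$ converges in $L_2$. Because of the Gaussian noise, the law of $(\xi^d,O_N)$ converges in total variation to that of $(\xi^d,O_\infty)$. The minimal squared error for predicting a bounded variable is continuous in total variation, so (5) holds for $O_\infty$.

Now $O_\infty$ is an $\mathcal F_{\mathcal S}$-measurable vector plus noise independent of $X$. Hence $E\operatorname{var}(F|\mathcal F_{\mathcal S})\le E\operatorname{var}(F|O_\infty)$. Let $\sigma\downarrow0$ and $\Pi\uparrow P_{\mathcal S}$. Then $E|\tilde r|^2\to E|r|^2$ by dominated convergence. □

PROOF OF THEOREM 3. Let $v\perp\mathcal S$. If $f$ is a test function as in (1) with all $a_l\in\mathcal S$, applying (1) to $fe^{i\xi(\omega)}$ shows that (2) vanishes. Such functions are dense in $L_2(\mathcal F_{\mathcal S})$, and (2) is $L_2$-continuous in $f$. This proves the "only if" part.

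Conversely, suppose $\mathcal S^\perp\subseteq\mathcal N_f$. Fix $d$, and write $E_df=F(\xi^d)$ and $r_j(\xi^d)=\operatorname{cov}_d(f,\rho_j)$. By (4),
$$|r|^2\le K\operatorname{var}_d(f).$$
We may thus choose bounded versions of $F$ and $r$. Under Assumption 1, $r_j=0$ for $j\le d$.

Take $v\perp\mathcal S$ and $\varphi\in C_c^\infty(\mathcal O)$. Fourier inversion in (2) gives $E[f\{\varphi\rho(v)-\partial_v\varphi\}]=0$. Conditioning on $\xi^d$ and using (4), we obtain
$$\int F\,\partial_v(\varphi p)=\int\langle r,v\rangle\varphi p.$$
By mollification, this extends to Lipschitz $\varphi$ with compact support in $\mathcal O$. The density $p$ is positive and locally Lipschitz on $\mathcal O$, so $\varphi p$ may be any function in $C_c^\infty(\mathcal O)$. Thus $\partial_vF=-\langle r,v\rangle$ as distributions on $\mathcal O$.

Fix a probability density $\chi\in C_c^\infty(\mathcal O)$. For $0<\epsilon<1$, put
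$$F_\epsilon(z)=\int F\{(1-\epsilon)z+\epsilon y\}\chi(y)\,dy,\qquad r_\epsilon(z)=(1-\epsilon)\int r\{(1-\epsilon)z+\epsilon y\}\chi(y)\,dy.$$
Then $F_\epsilon$ is smooth with bounded gradient. Since $\mathcal O$ is convex, $\nabla F_\epsilon+r_\epsilon$ is orthogonal to every $v\perp\mathcal S$ at each point of $\mathcal O$. So Lemma 3 applies.

By Lebesgue differentiation, $F_\epsilon\to F$ and $\limsup|r_\epsilon|^2\le|r|^2$ a.e. as $\epsilon\downarrow0$, and all these functions are uniformly bounded. Hence $E\operatorname{var}(E_df|\mathcal F_{\mathcal S})\le CK\|f-E_df\|_2^2$. It follows that
$$\|f-E(f|\mathcal F_{\mathcal S})\|_2\le(1+\sqrt{CK})\,\|f-E_df\|_2.$$
The constant does not depend on $d$, and the right-hand side tends to zero by martingale convergence. □

PROOF OF THEOREM 4. A subspace $\mathcal S$ is sufficient exactly when the real and imaginary parts of every $f_\tau$ are $\mathcal F_{\mathcal S}$-measurable. Since $\bar f_\tau=f_{-\tau}$, Theorem 3 makes this equivalent to $\mathcal S^\perp\subseteq\bigcap_\tau\mathcal N_{f_\tau}$. The function $\langle D(\omega,\tau),v\rangle$ is continuous in $(\omega,\tau)$, whose law has full support. The intersection is therefore $\ker M$. So $\mathcal S$ is sufficient if and only if $\mathcal S\supseteq\overline{\operatorname{ran}}(M)$. □

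PROOF OF COROLLARY 2. Necessity is Theorem 2. Suppose the information is finite. Put $\mathcal R=\overline{\operatorname{ran}}(A)$ and $\iota b=(\lambda_j^{1/2}\langle b,\phi_j\rangle)_j$, so that $\xi(\iota b)=\langle b,X\rangle$.

By continuity, $\dot m_k\in\mathcal R$ throughout the convex support of $X$. There, $|m_k(x)-m_k(x')|\le C_k\|P_{\mathcal R}(x-x')\|$. Hence the closure of $\iota\mathcal R$ is sufficient.

Next, apply (1) to $m_k$ evaluated at truncated KL expansions, and pass to the limit. This shows that $m_k(X)$ has weak gradient $\iota\dot m_k(X)$. If $\mathcal S$ is sufficient and $v\perp\mathcal S$, the "only if" part of Theorem 3 gives $\langle\dot m_k(X),\iota^*v\rangle=0$ a.s. for all $k$. So $\iota^*v\in\ker A$, and $\iota\mathcal R\subseteq\mathcal S$. □

### A.3. *Proofs for Section 4.*

Let $\xi\sim p$. For a Markov kernel $Q$ from $\mathbb R$ to a Euclidean space, let $O\sim Q(\xi,\cdot)$. For $h\in L_2(p)$, define
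$$e_h(Q)=E\big[E\{h(\xi)|O\}^2\big],\qquad\psi_h(s)=E\big[E\{h(\xi)|\sqrt s\,\xi+G\}^2\big].$$
The function $\psi_h$ is nondecreasing. The negative logarithmic derivative of the density of $\xi+G/\sqrt s$ is the conditional mean of $\varrho(\xi)$, so $\psi_\varrho(s)=sJ(s)$.

For $c>1$ and an integer $m$, put $\beta=(c/m)^{1/2}$, and define the kernel
$$(RQ)(\theta,\cdot)=\Big\{\int Q(\beta\theta+x,\cdot)p(x)\,dx\Big\}^{\otimes m}.$$

LEMMA 4. *Suppose Assumption 3 holds. Fix $c>1$ and $h\in L_2(p)$, and let $m\to\infty$.*

(a) $\sup_Q|e_h(RQ)-\psi_h\{c\,e_\varrho(Q)\}|\to0$.

(b) *If $Q_m$ adds independent noise that converges in law to $N(0,1/s)$, then $e_h(Q_m)\to\psi_h(s)$.*

PROOF. Both $e_h^{1/2}$ and $\psi_h^{1/2}$ are 1-Lipschitz in $h\in L_2(p)$, so we may assume $h$ is bounded. If a kernel has densities $L(\theta,\cdot)$ with respect to a measure $\mu$, then
$$e_h=\int\frac{a^2}{b}\,d\mu,\qquad a=\int hLp\,d\theta,\quad b=\int Lp\,d\theta.$$
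The function $a^2/b$ is Lipschitz on the cone $|a|\le\|h\|_\infty b$. Thus $e_h$ is Lipschitz in $(a,b)\in L_1(\mu)^2$. This proves that $\psi_h$ is continuous. It also proves (b), since convolutions of an integrable function with weakly convergent laws converge in $L_1$.

For (a), it suffices to consider a sequence $Q_m$ with $c\,e_\varrho(Q_m)\to s$. Let $\nu$ be the marginal law of $O$ under $Q_m$. The law $\int Q_m(t+x,\cdot)p(x)dx$ has $\nu$-density
$$\ell_t(O)=E\{p(\xi-t)/p(\xi)\mid O\}=1+t\,g(O)+t\,\varepsilon_t(O),\qquad g(O)=E\{\varrho(\xi)|O\}.$$
Both $g$ and $\varepsilon_t$ have mean zero. By Jensen's inequality, $\|\varepsilon_t\|_2\to0$ uniformly over kernels as $t\to0$, and the variables $g^2$ are uniformly integrable.

Fix $\theta$, let $O_1,\ldots,O_m$ be i.i.d. from $\nu$, and put $y_i=\ell_{\beta\theta}(O_i)-1$. By Lindeberg's theorem, $H_m=\beta\sum_ig(O_i)$ converges in law to $N(0,s)$. Moreover,
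$$\sum_iy_i=\theta H_m+o_P(1),\qquad\sum_iy_i^2=s\theta^2+o_P(1),\qquad\max_i|y_i|=o_P(1).$$
So the density $L_m(\theta)=\prod_i(1+y_i)$ of $(RQ_m)(\theta,\cdot)$ equals $\exp\{\theta H_m-s\theta^2/2+o_P(1)\}$.

Using an auxiliary uniform variable, couple $H_m$ with $H\sim N(0,s)$ so that $H_m-H=o_P(1)$. Put $L(\theta)=\exp(\theta H-s\theta^2/2)$. Both likelihoods have mean one, so
$$E|L_m(\theta)-L(\theta)|=2E\{L(\theta)-L_m(\theta)\}_+\to0.$$
This quantity is at most 2, so it also tends to zero after integration against $p$. Since $L$ is the likelihood of an experiment equivalent to observing $\sqrt s\,\theta+G$, the Lipschitz property gives $e_h(RQ_m)\to\psi_h(s)$. □

PROOF OF THEOREM 5. Choose $c$ with $J(s_1)<1/c<J(s_2)$. Since $(1+s)^{-1}\le J(s)\le1$,
$$0<c-1<s_1,\qquad c\psi_\varrho(s_1)<s_1,\qquad c\psi_\varrho(s_2)>s_2.\tag{6}$$
In particular, $\psi_\varrho(s_1)<\psi_\varrho(s_2)$. Fix any bounded $h$ with $\psi_h(s_1)<\psi_h(s_2)$, such as a truncation of $\varrho$.

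*Step 1: the subspaces.* Index the scores by the vertices of the infinite $m$-ary tree, with root $o$ and depth $|w|$. Define a branching autoregression by $\theta_o=\xi_o$, and $\theta_w=\beta\theta_u+\xi_w$ when $w$ is a child of $u$. Let
$$\mathcal S_k=\Big\{a\in\ell^2:a_u=\beta\sum_{w\text{ child of }u}a_w\text{ whenever }|u|<k\Big\},\qquad\mathcal S_\infty=\bigcap_k\mathcal S_k.$$
The statistics in $\mathcal S_k$ form the closed span of $\{\theta_w:|w|=k\}$ and $\{\xi_w:|w|>k\}$.

Next, define
$$\Theta_w=\theta_w+N_w,\qquad N_w=\sum_u(m\beta)^{-(|u|-|w|)}\xi_u,$$
where the sum is over the strict descendants of $w$. We have $\operatorname{var}N_w=\sum_{l\ge1}c^{-l}=1/(c-1)$. Direct substitution shows that the coefficient vector $t_w$ of $\Theta_w$ lies in $\mathcal S_\infty$, and that $t_w$ is $(m\beta)^{-1}$ times the sum of the vectors of its children. So the spaces $\mathcal T_k=\operatorname{Span}\{t_w:|w|=k\}$ increase.

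Their union is dense in $\mathcal S_\infty$. Indeed, for $a\in\mathcal S_\infty$, the vector $\sum_{|w|=k}a_wt_w$ agrees with $a$ up to depth $k$. Its remaining coordinates have squared norm $\sum_{|w|=k}a_w^2/(c-1)$, which tends to zero.

*Step 2: two trajectories of one recursion.* Let $Q^+$ be the identity kernel, and let $Q^-$ add noise distributed as $N_o$. By the branching structure,
$$\|E\{h(\xi_o)|\mathcal F_{\mathcal S_k}\}\|_2^2=e_h(R^kQ^+),\qquad\|E\{h(\xi_o)|\mathcal F_{\mathcal T_k}\}\|_2^2=e_h(R^kQ^-).$$
Put $x_k^\pm=c\,e_\varrho(R^kQ^\pm)$. Then $x_0^+=cE\varrho(\xi)^2\ge c\psi_\varrho(s_2)>s_2$. As $m\to\infty$, the largest weight in $N_o$ tends to zero, so $N_o$ is asymptotically normal. By Lemma 4(b) and (6), $x_0^-\to c\psi_\varrho(c-1)<s_1$.

By Lemma 4(a), $x_{k+1}^\pm=c\psi_\varrho(x_k^\pm)+o(1)$, uniformly in $k$. For all large $m$, induction using (6) and monotonicity gives
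$$x_k^-\le s_1<s_2\le x_k^+\qquad\text{for every }k.$$
Apply Lemma 4(a) again, now with $h$. We can then fix $m$ such that
$$\inf_{k\ge1}e_h(R^kQ^+)>\sup_{k\ge1}e_h(R^kQ^-).\tag{7}$$

*Step 3: the response.* Put
$$f^+=E\Big\{h(\xi_o)\,\Big|\,\bigcap_k\mathcal F_{\mathcal S_k}\Big\},\qquad f^-=E\{h(\xi_o)\mid\mathcal F_{\mathcal S_\infty}\}.$$
By (7) and the two martingale convergence theorems, $\|f^+\|_2>\|f^-\|_2$. So $f=f^+-f^-$ is nonzero. It is measurable with respect to every $\mathcal F_{\mathcal S_k}$, and $E(f|\mathcal F_{\mathcal S_\infty})=0$. Define $Y\in\{0,1\}$ by
$$P(Y=1|X)=\tfrac12+f/(4\|h\|_\infty).$$
Then $Y$ depends on $X$, every $\mathcal S_k$ is sufficient, and $Y$ is independent of $\mathcal F_{\mathcal S_\infty}$. The intersection of all sufficient subspaces lies in $\mathcal S_\infty$. So does $\overline{\operatorname{ran}}(M)$, by the "only if" part of Theorem 3. □

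PROOF OF COROLLARY 3. Before rescaling, $-(\log p)''(x)=1-a^2\operatorname{sech}^2(ax)$. This is nonnegative for $a\le1$, which gives (a). It is bounded for every $a$, and $p$ has Gaussian tails, so Assumption 3 follows by dominated convergence.

For (b), write the scores as a common multiple of $\zeta_w=\eta_w+\sqrt t\,G_w$. Here the $\eta_w$ are random signs, the $G_w$ are standard normal, and $t=a^{-2}\le1/36$. Observing $\sqrt s\,\xi+G$ is equivalent to observing $\eta+r^{-1/2}G$, where $1/r=t+(1+t)/s$. Thus $r$ increases with $s$, and ranges over $(0,1/t)$. The minimal squared error for estimating $\eta$ is
$$\mu(r)=E\operatorname{sech}^2(r+\sqrt rG)=e^{-r/2}E\operatorname{sech}(\sqrt rG)\in[e^{-r},e^{-r/2}].$$
The lower bound uses Jensen's inequality and $E\cosh(\sqrt rG)=e^{r/2}$. The Fisher information of $\eta+r^{-1/2}G$ is $r-r^2\mu(r)$, and so
$$J(s)=(1-tr)\{1-r\mu(r)\}.$$
At $r=1$, this is at most $1-e^{-1}<2/3$. At $r=9$, it is at least $\frac34(1-9e^{-9/2})>2/3$. Theorem 5 therefore applies with $c=3/2$. We may take $h(\xi_o)=E(\eta_o|\xi_o)$, since then $\psi_h=1-\mu$ and $\mu(1)>\mu(9)$.

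For (c), fix $m$, so that the subspaces do not depend on $t$. Let $\mathcal T\subseteq\ell^2$ have a finite orthonormal basis $\{a_l\}$. The vector $\{\zeta(a_l)\}_l$ equals $\{\eta(a_l)\}_l$ plus $N(0,tI)$ noise. Let $q_t$ be its density, and let $F_t$ be the regression function of $\eta_o$ on it. Both $q_t$ and $F_tq_t$ solve the heat equation, which gives
$$(\partial_t-\tfrac12\Delta)(F_t^2q_t)=-|\nabla F_t|^2q_t.$$
Integrating against expanding cutoff functions and using $|F_t|\le1$, we obtain
$$\int_0^\infty E|\nabla F_t|^2\,dt\le1.\tag{8}$$
When $E|\nabla F_t|^2$ is finite, (1) and a cutoff show that $E(\eta_o|\mathcal F_{\mathcal T})$ has a weak gradient, of squared $L_2$ norm $(1+t)E|\nabla F_t|^2$.

By weak compactness, an $L_2$ limit has a weak gradient whenever the gradient norms have finite lower limit, and its gradient norm is at most that limit. Apply Fatou's lemma to (8), first as $\mathcal T\uparrow\mathcal S_k$ and then as $k\to\infty$. This shows that $f^+$ has a weak gradient for almost every $t$. Using $\mathcal T_k\uparrow\mathcal S_\infty$ gives the same for $f^-$. There are only countably many $m$, so one null set of $t$ serves for all.

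The "only if" part of Theorem 3 now gives $\nabla\pi\in\mathcal S_k$ a.s. for every $k$. Hence the range of $E(\nabla\pi\otimes\nabla\pi)$ lies in $\mathcal S_\infty$. Finally, if $\nabla\pi=0$, each $E_d\pi$ would have zero distributional gradient on $\mathbb R^d$. Then $\pi$ would be constant, which it is not. □

### A.4. *Proof of Theorem 6.*

Write $R_n$ for any quantity that is $O_P(d^Cn^{-1/2})$, for some fixed $C$, uniformly in $j,k\le d$. Log-concavity gives $E\|X\|^4<\infty$, so the sample covariance operator is $\sqrt n$-consistent. The gap condition and the standard perturbation bounds (Bosq (2000), Lemmas 4.2 and 4.3) give
$$|\hat\lambda_j-\lambda_j|=R_n,\qquad\|\hat\lambda_j^{-1/2}\hat\phi_j-\lambda_j^{-1/2}\phi_j\|=R_n.\tag{9}$$

Let $u_j$ minimize the population criterion based on the true score. Then $u_j=(C_j+I/d)^{-1}b_j$, where $C_j$ and $b_j$ are means of bounded Lipschitz Hilbert-valued functions of $\xi_j$, and $C_j$ is a positive operator. The same formula, with sample means and $\hat\xi_j$, gives $\hat u_j$. Hence $\|u_j\|_{\mathcal G}=O(d)$ and $\|\hat u_j-u_j\|_{\mathcal G}=R_n$.

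Put $\tilde\rho_j=u_j(\xi_j)-Eu_j(\xi_j)$. Define $\tilde D$ and $\tilde M$ by using $\tilde\rho_j$ in (2) and (3), and setting all coordinates beyond $d$ to zero. The norm of $\mathcal G$ controls $\|u\|_\infty$ and $\|u'\|_\infty$. So (9) and the second moment bound for V-statistics give $\hat M_{jk}-\tilde M_{jk}=R_n$. Therefore $\|\hat M-\tilde M\|_{\rm HS}=o_P(1)$.

By (1), the population criterion equals $\|u(\xi_j)-\rho_j\|_2^2+\|u\|_{\mathcal G}^2/d$ up to a constant. Thus $\|\tilde\rho_j-\rho_j\|_2^2\le K$. It tends to zero for each $j$, because $\mathcal G$ is dense in $L_2(p_j)$. For $j\le d$,
$$|\tilde D_j-D_j|^2\le\|\tilde\rho_j-\rho_j\|_2^2\,\operatorname{var}E\{e^{i\langle\tau,Y\rangle+i\xi(\omega)}\mid\xi_j\}.$$
By independence, these variances sum to at most one. Dominated convergence gives $E_{\omega,\tau}|\tilde D-D|^2\to0$, and hence $\|\tilde M-M\|_{\rm HS}\to0$. The last assertion follows from the continuity of spectral projections at a gap, together with (9). □
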